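\documentclass[letterpaper]{article}
\usepackage[vmargin=2.5cm,hmargin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\op}{\mathit{op}}
\newcommand{\upd}{\mathit{upd}}
\newcommand{\steps}{\mathit{steps}}
\newcommand{\entry}{\mathit{entry}}
\newcommand{\info}{\mathit{info}}
\newcommand{\tp}{\mathit{top}}
\newcommand{\cause}{\mathit{cause}}
\newcommand{\stk}{\mathit{stack}}

\title{A Tight Per-Operation Analysis of a Non-blocking Chromatic Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chromatic tree is a balanced binary search tree designed for concurrent updates. Ko showed that a non-blocking implementation with backtracking has amortized cost $O(\dot c(\alpha)+\log n)$, where $\dot c(\alpha)$ is the largest contention anywhere in the execution. He asked whether the contention during the operation suffices. We prove that it does, without changing the implementation. In fact, every operation takes $O(\upd+\log n)$ steps in the worst case, where $\upd$ is the number of successful updates that overlap it and $n$ is the number of keys when it is invoked. Hence its amortized cost is $O(c+\log n)$, where $c$ is the number of operations active when it is invoked. Both bounds are tight for this implementation.
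\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{non-blocking} data structure, an operation may be forced to retry any number of times, as long as other operations complete. Its number of steps therefore cannot be bounded in terms of the size of the data structure alone. The usual measure of efficiency is an amortized cost that depends on both the size and the contention. For linked lists \cite{FR04} and unbalanced binary search trees \cite{EFHR14}, the cost of an operation $\op$ is the sequential cost plus $O(\dot c(\op))$, where $\dot c(\op)$ is the largest number of operations that are active at one time during $\op$.

In this paper, we obtain such a bound for a balanced tree. Chromatic trees \cite{NS96,BFL97} are red-black trees in which rebalancing is split into small transformations that can be interleaved with updates. Brown, Ellen, and Ruppert \cite{BER14} implemented them from compare-and-swap. Ko \cite{Ko18} added backtracking to their implementation and proved that it then has amortized cost $O(\dot c(\alpha)+\log n(\op))$. Here $n(\op)$ is the largest size of the tree during $\op$, and $\dot c(\alpha)$ is the largest contention in the whole execution $\alpha$. Under this bound, one burst of contention raises the cost of every operation, including those that run alone. Ko left open whether $\dot c(\alpha)$ can be replaced by $\dot c(\op)$.

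We answer this question for the same implementation, by proving a stronger statement that involves no amortization. Let $n_0(\op)$ be the number of keys and $c_0(\op)$ the number of active operations when $\op$ is invoked. Let $\upd(\op)$ be the number of operations that overlap $\op$ and succeed in inserting or deleting a key. We prove the following.
\begin{itemize}
\item Every operation $\op$ takes $O(\upd(\op)+\log n_0(\op))$ steps (Theorem~\ref{thm:worst}). Concurrent operations that do not change the set do not appear in this bound, even though their unsuccessful attempts can make $\op$ fail.
\item The amortized cost of $\op$ is $O(c_0(\op)+\log n_0(\op))$, and hence $O(\dot c(\op)+\log n(\op))$ (Theorem~\ref{thm:amortized}).
\item Both bounds are attained by executions of this implementation (Theorem~\ref{thm:lower}).
\end{itemize}

The obstacle is that the number of rebalancing transformations per update is constant only on average. A single update can cause a logarithmic number of them, and many expensive updates can be scheduled together. In Ko's analysis, each transformation pays a constant amount to every active operation. To do better, we have to show that most transformations do not affect a given operation. There are three parts to the argument.

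First, we prove a local bound on rebalancing. Take any set $W$ of positions in the tree, and any interval that starts with $v$ balance violations and contains $m$ updates. Then only $O(|W|+v+m)$ transformations occur at $W$ during the interval, however many occur elsewhere. This limits the number of transformations near the search path of $\op$.

Second, a transformation far from the search path can still delay $\op$. It can make one attempt abort, which makes another abort, and so on up the tree. The attempts in such a chain need not be simultaneous. We grow a set of positions, called the \emph{core}, outwards from the search path by absorbing nearby violations. The core stays small because recolouring only moves violations upwards. We show that every chain that reaches $\op$ can be charged to an event near the core.

Third, one chain may obstruct $\op$ many times as $\op$ moves along its search path. We cut chains into pieces, each of which obstructs $\op$ a constant number of times, and charge the cuts to the movement of $\op$.

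Section~\ref{sec:model} defines the model, and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:background} describes the implementation and states the known properties that we use. We prove the upper bounds in Section~\ref{sec:analysis} and the lower bounds in Section~\ref{sec:lower}.

\section{Model}\label{sec:model}

Asynchronous processes communicate by applying read, write, and compare-and-swap (CAS) to shared variables. Each such access is a \emph{step}. An \emph{execution} is a sequence of configurations separated by steps, in which the data structure is initially empty. The schedule is arbitrary, and a process may stop forever. As in \cite{BER14}, memory is not reused while a process can still reach it, and we do not count the cost of memory management. We refer to the configurations of an execution as \emph{times}. A step occurs \emph{during} an interval of times if the configurations on both sides of it belong to the interval.

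The data structure represents a set of keys from an ordered universe, with operations $\textsc{Find}(k)$, $\textsc{Insert}(k)$, and $\textsc{Delete}(k)$. The last two are \emph{updates}. An update is \emph{successful} in an execution if it adds or removes a key in that execution. An operation is \emph{active} between its first and last steps. Two operations \emph{overlap} if neither completes before the other is invoked. In particular, an operation overlaps itself.

For an operation $\op$ in a finite execution $\alpha$, which need not be complete, let
\begin{itemize}
\item $\steps(\op)$ be the number of steps its process takes for it, including steps spent helping other operations,
\item $n_0(\op)$ be the number of keys when $\op$ is invoked, and $n(\op)$ be the maximum number of keys during $\op$,
\item $c_0(\op)$ be the number of active operations, including $\op$, when $\op$ is invoked, and $\dot c(\op)$ be the maximum number of operations active at one time during $\op$, and
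\item $\upd(\op)$ be the number of successful updates that overlap $\op$.
\end{itemize}
Let $\dot c(\alpha)$ be the maximum of $\dot c(\op)$ over the operations in $\alpha$. Thus $c_0(\op)\le\dot c(\op)\le\dot c(\alpha)$. An implementation has \emph{amortized cost} $O(f(\op))$ if $\sum_{\op\in\alpha}\steps(\op)=O(\sum_{\op\in\alpha}f(\op))$ for all finite executions $\alpha$. We write $\log n$ for $\log_2(n+2)$. All hidden constants are absolute. In particular, they do not depend on the number of processes.

\section{Related Work}\label{sec:related}

Fomitchev and Ruppert \cite{FR04} give a non-blocking linked list with amortized cost $O(n_0(\op)+\dot c(\op))$. Ellen, Fatourou, Helga, and Ruppert \cite{EFHR14} give an unbalanced search tree with amortized cost $O(h+\dot c(\op))$, where $h$ is its height when $\op$ is invoked. They use a stack for backtracking, and they account for failures that propagate from one deletion to another. The idea of following failures down the tree to their source comes from their analysis and from Ko's extension of it.

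Ko \cite{Ko18} is the closest earlier work, and his Theorem~6.5 is the best bound we know for non-blocking chromatic trees. (Numbered references are to the full version of his paper.) We use his algorithm and his invariant that every violation belongs to an active update. We also use two of his structural lemmas, whose short proofs we include. We do not use his bounds on the numbers of pushes and attempts.

Gibson and Gramoli \cite{GG15} show that, summed over an execution, the number of operations overlapping each operation is within a factor of two of the point contention. Our step from the worst-case bound to the amortized bound is a form of their observation.

Boyar, Fagerberg, and Larsen \cite{BFL97} prove that a chromatic tree needs an amortized constant number of rebalancing transformations per update. Their proof, like that of Huddleston and Mehlhorn \cite{HM82} for $(a,b)$-trees, counts local patterns that are used up when a violation moves upwards. Lemma~\ref{lem:local} applies this idea to an arbitrary set of positions and an arbitrary starting tree.

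Some other balanced concurrent trees have update bounds in which a contention term multiplies the cost of a search. Examples are the interpolation search tree analyzed by Prokopec, Brown, and Alistarh \cite{PBA20} and the wait-free B$^+$-tree of Bhardwaj et al.~\cite{Uruv23}. Wrench et al.~\cite{Wrench26} build augmented trees on top of the non-blocking chromatic tree. Bender et al.~\cite{Bender26} study the delays caused by simultaneous accesses to one memory location, which step complexity does not measure.

\section{Background}\label{sec:background}

\subsection{Chromatic Trees and Their Transformations}

A \emph{chromatic tree} is a binary search tree whose keys are stored in the leaves and whose internal nodes have two children. Each node has a non-negative integer weight. A node is \emph{red} if its weight is 0 and \emph{overweight} if its weight exceeds 1. No leaf is red, and all paths from the root to a leaf have the same total weight. A red node with a red parent has one \emph{violation}. A node of weight $w>1$ has $w-1$ violations.

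As in \cite{BER14}, there is a permanent sentinel node $\entry$. If the set is empty, its children are sentinel leaves. Otherwise, the root is the leftmost grandchild of $\entry$, and the nodes outside the subtree of the root are sentinels. Sentinels have key $\infty$. The sentinels and the root are always given weight 1.

A node is \emph{in the tree} if it is reachable from $\entry$. Depth and height are measured from $\entry$. The \emph{search path for $k$} at a given time is the path from $\entry$ to a leaf that an instantaneous search for $k$ would follow. Every node is its own ancestor and descendant. Likewise, the nodes \emph{at most $d$ levels below $x$} are the descendants of $x$ at distance $0,\dots,d$.

Keys and weights are immutable. The tree changes only by \emph{transformations}: \textsc{Insert}, \textsc{Delete}, and the rebalancing transformations BLK, RB1, RB2, PUSH, and W1--W7, together with their mirror images. They are drawn in \cite[Section~4.3]{Ko18}, which also tabulates their effect on violations. We need only the following facts. The first four can be read from those drawings, and the last is from \cite{BER14} (see \cite[Lemma~5.3]{Ko18}).

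\begin{observation}\label{obs:T}
Every transformation turns a chromatic tree into a chromatic tree. Moreover:
\begin{enumerate}
\item\label{T:shape} A transformation changes one child pointer of one node, called its \emph{top}. It removes a connected set $R$ of nodes rooted at the old child, and adds a connected set $N$ of new nodes rooted at the new child. The children of $R$ that are not in $R$ form the \emph{fringe}, and they become the children of $N$ that are not in $N$. Both $R$ and $N$ have between 1 and 5 nodes. Every node of $R$ is at most 4 levels below the top.
\item\label{T:update} For \textsc{Insert}, $R$ is a single leaf. For \textsc{Delete}, $R$ consists of a leaf, its parent, and its sibling. Each increases the number of violations by at most 1.
\item\label{T:rebal} A rebalancing transformation applies only if there is a violation at most 3 levels below its top. It does not increase the number of violations. Unless it is BLK or PUSH, it decreases that number.
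\item\label{T:recolour} BLK and PUSH replace a child $y$ of the top, called the \emph{pivot}, and the two children of $y$ by copies with the same keys in the same positions.

BLK applies if $y$ is not red, both its children are red, and one or more of its grandchildren is red. It lowers the weight of $y$ by 1 and gives both children weight 1.

PUSH applies if one child of $y$ is overweight, and the other has weight 1 and two non-red children. It raises the weight of $y$ by 1 and lowers the weight of each child by 1.

In both cases, a pivot that is the root keeps weight 1.
\item\label{T:path} A node on the search path for $k$ remains on it for as long as the node is in the tree.
\end{enumerate}
\end{observation}

Since only new nodes are added, a removed node never returns. The second part of the next lemma is a form of \cite[Lemma~5.14]{Ko18}.

\begin{lemma}\label{lem:order}
\hfill
\begin{enumerate}
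\item\label{order:anc} Whether $x$ is an ancestor of $y$ does not change while both nodes are in the tree.
\item\label{order:rank} The nodes of an execution can be given fixed real \emph{ranks} so that, at all times, every node in the tree has a larger rank than its children.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a node that survives a transformation. If it is not a descendant of a fringe node, then its path from $\entry$ is unchanged. Otherwise, the only change to that path is that nodes of $R$ are replaced by nodes of $N$. This proves the first part. For the second, all fringe nodes have smaller ranks than the top, by induction. So the nodes of $N$ can be given suitable ranks in between.
\end{proof}

The following height bound is essentially the one in \cite{BER14}.

\begin{lemma}\label{lem:height}
A chromatic tree with $n$ keys and $v$ violations has height $O(v+\log n)$.
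\end{lemma}

\begin{proof}
Assume $n\ge1$, and let $w$ be the weight of a path from the root to a leaf. Each such path has between $w-v$ and $w$ non-red nodes. Hence $n\ge 2^{w-v-1}$. Each red node on the path has a violation or a non-red parent. So the path has at most $2w+v\le 2\log_2 n+3v+2$ nodes.
\end{proof}

\subsection{An Overview of LLX and SCX}

Transformations are applied using the LLX and SCX primitives, which Brown, Ellen, and Ruppert \cite{BER13} implement from CAS. An $\mathrm{LLX}(x)$ tries to return a snapshot of the child pointers of $x$. An SCX is given a sequence $V$ of nodes. For each $x\in V$, the invoking process has obtained a snapshot from an $\mathrm{LLX}(x)$, which is said to be \emph{linked} to the SCX. In the chromatic tree, $V$ consists of the top of a transformation followed by the nodes of $R$, so $|V|\le 6$. We write $\tp(S)$ for the top of an SCX $S$.

Each node has a \emph{marked} bit and an $\info$ pointer. An SCX $S$ goes through $V$ in order and tries to CAS a pointer to a record describing $S$ into each $\info$ field. If this CAS succeeds on $x$, then $S$ \emph{freezes} $x$. If $S$ freezes all of $V$, then it marks the nodes of $R$, applies the transformation by an \emph{update CAS}, and \emph{commits}. If it cannot freeze some node, then it \emph{aborts}. It \emph{finishes} at the first step that records either outcome. Any process may perform these steps for $S$ by calling \textsc{Help}, which is not recursive. We use the following properties from \cite{BER13} (see also \cite[Section~3]{BER14}).

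\begin{observation}\label{obs:L}
\hfill
\begin{enumerate}
\item\label{L:help} LLX, SCX, and \textsc{Help} take $O(1)$ steps. When $S$ or a call of \textsc{Help} for $S$ returns, $S$ has finished.
\item\label{L:llx} An $\mathrm{LLX}(x)$ that returns a snapshot has a step, its \emph{linearization point}, at which $x$ is in the tree, the snapshot is accurate, and every SCX that has frozen $x$ has finished.
\item\label{L:freeze} The nodes that $S$ freezes form a prefix of $V$. Each is frozen once, in order, before any update CAS of $S$ and before $S$ finishes. If $S$ freezes $x$, then no other SCX has frozen $x$ since the linearization point of the linked $\mathrm{LLX}(x)$.
\item\label{L:abort} If $S$ aborts, then it never marks a node or changes the tree, and there is a first node $x\in V$ that it does not freeze. Another SCX freezes $x$ after the linearization point of the linked $\mathrm{LLX}(x)$ and before $S$ finishes.
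\item\label{L:mark} $S$ changes the tree at most once, after freezing all of $V$ and marking all of $R$, and before finishing. If it commits, then it has changed the tree. Once $S$ marks $x$, the node $x$ stays marked, $x.\info$ refers to $S$ forever, and the child pointers of $x$ never change.
\item\label{L:fail} Suppose an $\mathrm{LLX}(x)$ returns no snapshot, although $x$ is in the tree when it returns. Then, during this LLX, either some SCX freezes $x$, or an SCX that has frozen $x$ finishes.
\end{enumerate}
\end{observation}

To see the last property from the code, suppose $x.\info$ refers to the same record throughout the LLX. The LLX returns a snapshot if it finds that record aborted, or finds it committed and $x$ unmarked. If the record is committed and $x$ is marked, then $x$ has been removed. The remaining case is that the LLX finds an unfinished SCX. It then helps that SCX, unless it sees that the SCX has finished in the meantime.

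\subsection{The Implementation with Backtracking}

We analyze the implementation in \cite[Section~5]{Ko18}. $\textsc{Find}(k)$ is an ordinary search from $\entry$. An update begins with an \emph{update phase}. If it succeeds and creates a violation, then it continues with a \emph{cleanup phase}. Figure~\ref{fig:code} presents Ko's code for the two phases as a single routine. The test $\mathit{Bad}(l,p)$ holds if $l$ is overweight or both $l$ and $p$ are red. \textsc{Top} returns \textsc{Nil} on an empty stack.

\begin{figure}[htb]
\begin{algorithmic}[1]
\State $\stk:=$ an empty local stack
\Loop \Comment{each iteration is an \emph{attempt}}
  \State \textbf{if} $\stk$ is empty \textbf{then} $l:=\entry$ \textbf{else} $l:=\textsc{Pop}(\stk)$
  \While{$l$ is marked} \label{ln:marked} \Comment{backtracking}
    \State \textbf{if} the SCX in $l.\info$ has not finished \textbf{then} $\textsc{Help}(l.\info)$
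    \State $l:=\textsc{Pop}(\stk)$
  \EndWhile
  \While{$l$ is not a leaf \textbf{and not} (cleanup phase \textbf{and} $\mathit{Bad}(l,\textsc{Top}(\stk))$)} \label{ln:descent} \Comment{descent}
    \State $\textsc{Push}(\stk,l)$
    \State \textbf{if} $k<l.\mathit{key}$ \textbf{then} $l:=l.\mathit{left}$ \textbf{else} $l:=l.\mathit{right}$
  \EndWhile
  \If{update phase}
    \State $p:=\textsc{Pop}(\stk)$; \ $gp:=\textsc{Top}(\stk)$
    \State \textbf{if} $l.\mathit{key}=k$ (for \textsc{Insert}) or $l.\mathit{key}\ne k$ (for \textsc{Delete}) \textbf{then return} \textsc{False}
    \State call $\textsc{TryInsert}(p,l)$ or $\textsc{TryDelete}(gp,p,l)$; end the phase if it succeeds
  \Else
    \State \textbf{if not} $\mathit{Bad}(l,\textsc{Top}(\stk))$ \textbf{then} end the phase
    \State $p:=\textsc{Pop}(\stk)$; \ $gp:=\textsc{Pop}(\stk)$; \ $ggp:=\textsc{Top}(\stk)$
    \State call $\textsc{TryRebalance}(ggp,gp,p,l)$
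  \EndIf
\EndLoop
\end{algorithmic}
\caption{An update or cleanup phase for key $k$, following \cite{Ko18}.}
\label{fig:code}
\end{figure}

The \emph{descent} of an attempt starts when $l$ is found unmarked on line~\ref{ln:marked} and ends with the loop on line~\ref{ln:descent}. It \emph{visits} the nodes that $l$ points to in this period. We regard a \textsc{Find} as a single descent from $\entry$.

A call of \textsc{TryInsert}, \textsc{TryDelete}, or \textsc{TryRebalance} is a \emph{try}. The \emph{window} of an attempt that makes a try is $\langle gp,p,l\rangle$ in an update phase and $\langle ggp,gp,p,l\rangle$ in a cleanup phase. For an insertion into an empty tree, $gp=\textsc{Nil}$ and the window is $\langle\entry,l\rangle$. The first node of the window is the \emph{base}. During the try, the base is on top of the stack, or it is $\entry$ and the stack is empty. The other nodes of the window have been popped or were not pushed.

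The three routines are those of \cite{BER14,Brown17}, in the form used in \cite{Ko18}. We use the following properties of their code.

\begin{observation}\label{obs:I}
\hfill
\begin{enumerate}
\item\label{I:cost} A try takes $O(1)$ steps. It performs some LLXs and then at most one SCX. It succeeds exactly when this SCX commits.
\item\label{I:order} A try invokes an SCX only if its snapshots and the immutable fields display the pattern to which the transformation applies. Each node of $R$ comes after its parent in this pattern, both in $V$ and in the order of the linked LLXs.
\item\label{I:fail} Suppose that, throughout a try, the window is a path in the tree and no child pointer changes at a node at most 5 levels below the base. Then the try performs LLXs only on such nodes. If it fails, then one of its LLXs returned no snapshot or its SCX aborted.
\end{enumerate}
\end{observation}

For the last property, note that a try has two other ways to fail. It may see that consecutive nodes of the window are no longer parent and child, which is excluded by assumption. It may also fail a \textsc{Nil} check. This means that it has found a leaf of weight 1 that is the sibling of an overweight node, or the child of a red sibling of one. A chromatic tree has no such leaf, because all paths to leaves have the same weight.

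Finally, we use the following invariant. It follows from \cite[Lemma~5.25]{Ko18}, which shows that the creator of each violation has not completed its cleanup, and the fact that an update creates at most one violation.

\begin{lemma}[Ko]\label{lem:ko}
At any time, the number of violations is at most the number of active updates whose \textsc{Insert} or \textsc{Delete} transformation has already been applied.
\end{lemma}

\section{Chromatic Tree Analysis}\label{sec:analysis}

Both upper bounds follow from one lemma.

\begin{lemma}\label{lem:main}
Suppose the tree has height $h$ and contains $v$ violations when an operation $\op$ is invoked. Suppose $m$ \textsc{Insert} and \textsc{Delete} transformations are applied from then until the last step of $\op$. Then $\steps(\op)=O(1+h+v+m)$.
\end{lemma}

\begin{theorem}\label{thm:worst}
In every finite execution of the chromatic tree with backtracking, every operation $\op$ satisfies
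\[
\steps(\op)=O(\upd(\op)+\log n_0(\op)).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ko}, $v\le\upd(\op)$. An update is active when its transformation is applied, so $m\le\upd(\op)$. By Lemma~\ref{lem:height}, $h=O(v+\log n_0(\op))$. Now apply Lemma~\ref{lem:main}.
\end{proof}

\begin{theorem}\label{thm:amortized}
For every finite execution $\alpha$ of the chromatic tree with backtracking,
\[
\sum_{\op\in\alpha}\steps(\op)=O\Big(\sum_{\op\in\alpha}\big[c_0(\op)+\log n_0(\op)\big]\Big).
\]
In particular, the amortized cost of $\op$ is $O(\dot c(\op)+\log n(\op))$.
\end{theorem}

\begin{proof}
If two distinct operations overlap, then the earlier one is active when the later one is invoked. So there are $\sum_{\op}(c_0(\op)-1)$ such pairs. Each pair contributes at most 2 to $\sum_{\op}\upd(\op)$, and each operation contributes at most 1 by overlapping itself. Hence $\sum_{\op}\upd(\op)\le 2\sum_{\op}c_0(\op)$. Now sum the bound of Theorem~\ref{thm:worst}.
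\end{proof}

The rest of this section proves Lemma~\ref{lem:main}. Fix $\op$, and let $k$ be its key. We may assume that $\alpha$ ends with a step of $\op$. Let $E$ be the interval from just before the first step of $\op$ to the end of $\alpha$, and let
\[
M=1+h+v+m.
\]
Section~\ref{sec:local} bounds the number of transformations in a given part of the tree. Section~\ref{sec:fresh} shows that $\op$ takes $O(M)$ steps outside of attempts that merely repeat the previous attempt. Section~\ref{sec:repeat} shows that there are $O(M)$ repeats.

\subsection{Bounding the Number of Nearby Transformations}\label{sec:local}

\begin{definition}
A transformation is \emph{neutral} if it is a BLK or PUSH that leaves the number of violations unchanged. All other transformations are \emph{major}. Let $\sigma$ be the number of major transformations during $E$.
\end{definition}

By Observation~\ref{obs:T}, each major rebalancing transformation decreases the number of violations, and the total increase during $E$ is at most $m$. So there are at most $v+m$ of them, and
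\begin{equation}\label{eq:sigma}
\sigma\le v+2m.
\end{equation}

By Observation~\ref{obs:T}.\ref{T:recolour}, a neutral transformation has one of two forms.
\begin{itemize}
\item In a neutral BLK, the top is red, the pivot has weight 1, and exactly one grandchild of the pivot is red. The pivot becomes red, and its children become non-red.
\item In a neutral PUSH, the pivot is neither red nor the root. The only change of colour is that its child of weight 1 becomes red.
\end{itemize}
In each case, one violation moves to the pivot from one of its children or grandchildren, and all other violations stay in their positions.

Neutral transformations do not change the shape of the tree. We use this to make the notion of a position precise.

\begin{definition}
Consider the nodes that are in the tree at some time in $E$. Identify each node removed by a neutral transformation during $E$ with the copy that replaces it. The resulting classes are \emph{sites}. Let $X$ be the set of sites that contain the top, a removed node, an added node, or a fringe node of a major transformation during $E$.
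\end{definition}

At any time, at most one node of a site is in the tree, and we speak of the colour, parent, and violations of the site. We say that a node is in a set of sites if its site is. A fringe has at most 6 nodes, so $|X|\le 17\sigma$. A site outside $X$ is in the tree throughout $E$, and its parent site never changes. A major transformation does not change the number of violations at such a site.

Let $\Gamma$ be the undirected graph in which two sites are adjacent if one is the parent of the other at some time in $E$. For a set $W$ of sites, let $W^{(d)}$ be the set of sites within distance $d$ of $W$ in $\Gamma$. The graph $\Gamma$ consists of the initial tree, whose degree is at most 3, and at most 11 more edges for each major transformation. Hence $|W^{(1)}|\le 4|W|+22\sigma$, and for every constant $d$,
\begin{equation}\label{eq:ball}
|W^{(d)}|=O(|W|+v+m).
\end{equation}

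\begin{lemma}\label{lem:local}
For every set $W$ of sites, the number of transformations during $E$ whose top is in $W$ is $O(|W|+v+m)$.
\end{lemma}

\begin{proof}
By \eqref{eq:sigma}, it suffices to count neutral transformations. Call a non-red internal site \emph{full} if it has two red children and \emph{bare} if it has none. We examine how sites can become full or bare.
\begin{itemize}
\item A major transformation can do this only to its top and its added nodes, which are at most 6 sites.
\item The pivot of a neutral BLK is full before it and red after it. The top is red, so it is neither full nor bare. One child of the pivot ends with exactly one red child, and the other becomes bare. No other site is affected.
\item The pivot of a neutral PUSH is bare before it and has exactly one red child after it. No site becomes full or bare.
\end{itemize}
For a set $Z$ of sites, let $b(Z)$ and $p(Z)$ be the numbers of neutral BLK and PUSH transformations during $E$ whose pivot is in $Z$. Each such BLK ends a period in which a site of $Z$ is full. Such a period begins at the start of $E$ or at a major transformation. Each such PUSH ends a period in which a site of $Z$ is bare. Such a period may also begin at a neutral BLK whose pivot is in $Z^{(1)}$. Therefore
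\[
b(Z)\le |Z|+6\sigma
\qquad\text{and}\qquad
p(Z)\le |Z|+6\sigma+b(Z^{(1)}).
\]
If the top is in $W$, then the pivot is in $W^{(1)}$. The lemma follows from \eqref{eq:sigma} and \eqref{eq:ball}.
\end{proof}

Let $\Pi$ be the set of nodes that are on the search path for $k$ at some time in $E$. Let $\Sigma$ be the set of their sites.

\begin{lemma}\label{lem:path}
$|\Sigma|=O(M)$ and $|\Pi|=O(M)$.
\end{lemma}

\begin{proof}
Neutral transformations preserve the shape and the keys of the tree. So, by Observation~\ref{obs:T}.\ref{T:path}, every site in $\Sigma\setminus X$ is on the search path for $k$ at the end of $E$. By Lemma~\ref{lem:order}.\ref{order:anc}, the ancestor relation among sites outside $X$ does not change. Hence these sites were on one path at the start of $E$, and $|\Sigma|\le h+1+|X|$.

A node of $\Pi$ that is not the first node of its site is added by a neutral transformation whose top is in $\Sigma^{(2)}$. By \eqref{eq:ball} and Lemma~\ref{lem:local}, there are $O(M)$ such transformations. Each adds 3 nodes.
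\end{proof}

\subsection{Bounding the Number of Pushes}\label{sec:fresh}

The next lemma is a form of \cite[Lemma~5.4]{Ko18}.

\begin{lemma}\label{lem:descent}
Suppose a descent of $\op$ visits $y$. Then $y$ is on the search path for $k$ at some time between the start of the descent and this visit. If the descent reached $y$ from $x$, this time can be chosen so that $x$ is the parent of $y$ in the tree.
\end{lemma}

\begin{proof}
We use induction on the visits. The first node of a descent is $\entry$ or was visited earlier. It is unmarked when the descent starts, so it is in the tree. By Observation~\ref{obs:T}.\ref{T:path}, it is on the search path.

Suppose $x$ is on the search path at time $t_1$ of the descent, and $\op$ reads the pointer from $x$ to $y$ at time $t_2\ge t_1$. Let $t$ be the last time in $[t_1,t_2]$ at which $x$ is in the tree. The pointers of removed nodes do not change, so this pointer has the same value at $t$ and $t_2$. At time $t$, $x$ is on the search path, and hence so is $y$.
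\end{proof}

Thus $\op$ visits only nodes of $\Pi$, and ranks decrease along each descent. If $\op$ is a \textsc{Find}, it takes $O(|\Pi|)=O(M)$ steps, as required. From now on, assume that $\op$ is an update, and fix one of its at most two phases. It suffices to show that this phase takes $O(M)$ steps.

Ranks decrease from the bottom of the stack to its top, and then along the window. So these nodes are distinct. We will use two further facts.
\begin{enumerate}
\item[(a)] A node found marked on line~\ref{ln:marked} is out of the tree before the next pop. This is because the SCX that marked it cannot abort, and has finished by then (Observation~\ref{obs:L}).
\item[(b)] A node that is out of the tree when a descent starts is not visited or pushed by that descent or any later one. This follows from Lemma~\ref{lem:descent}.
\end{enumerate}

\begin{definition}
An attempt is a \emph{repeat} if its descent visits exactly the window of the previous attempt of the phase, and it then makes a try with the same window. Every other attempt is \emph{fresh}.
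\end{definition}

A repeat takes $O(1)$ steps, performs at most 3 pushes, and leaves the stack as it found it.

\begin{lemma}\label{lem:fresh}
The phase has $O(M)$ fresh attempts. Together, they perform $O(M)$ pushes and take $O(M)$ steps.
\end{lemma}

\begin{proof}
Let $A'$ be a fresh attempt that is neither first nor last in the phase, and let $A$ be the previous attempt. We claim that some node of the window of $A$ is out of the tree when the descent of $A'$ ends.

Suppose not. By (a), $A'$ finds the base of $A$ unmarked and starts its descent there. Changing a child pointer removes the old child, so the pointers between consecutive nodes of the window have not changed since $\op$ read them. The tests made by $A'$ depend only on immutable properties of these nodes and of the node below the base on the stack. So they have the same outcomes as before, and $A'$ is a repeat. This proves the claim. Charge $A'$ to a node given by the claim.

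After a node $x$ is removed, at most one more try of the phase begins with $x$ in its window. Indeed, during such a try, either $x$ is not on the stack, or it is on top. In the latter case, the next attempt pops it and finds it marked. By (b), $x$ never appears again. It follows that each node is charged at most twice, and there are at most $2|\Pi|+2$ fresh attempts.

By (a) and (b), each node is found marked at most once in the phase. Apart from nodes found marked, an attempt pops at most 3 nodes. So the fresh attempts perform $O(|\Pi|)$ pops. Repeats do not change the stack, and its final size is at most $|\Pi|$. So the fresh attempts also perform $O(|\Pi|)$ pushes. An attempt takes $O(1)$ steps, plus $O(1)$ for each push and pop. The lemma follows from Lemma~\ref{lem:path}.
\end{proof}

\subsection{Bounding the Number of Repeated Attempts}\label{sec:repeat}

Call an attempt \emph{stuck} if the next attempt of the phase is a repeat. The number of repeats equals the number of stuck attempts. We will show that this number is $O(M)$.

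\subsubsection{Chains of Aborted SCXs}

We first describe how SCXs make each other abort. This part does not depend on $\op$.

\begin{definition}
Suppose an SCX $S$ freezes $x$ in $\alpha$. The \emph{tenure} of $S$ on $x$ is the interval from just after the linearization point of the linked $\mathrm{LLX}(x)$ until just before $S$ finishes, or until the end of $\alpha$ if $S$ does not finish. An SCX is \emph{effective} if it freezes its top in $\alpha$. In that case, $I(S)$ denotes its tenure on its top.
\end{definition}

Note that a tenure begins at the LLX, which may be long before the node is frozen.

\begin{lemma}\label{lem:tenure}
\hfill
\begin{enumerate}
\item\label{ten:disjoint} The tenures of different SCXs on the same node are disjoint.
\item\label{ten:static} During the tenure of $S$ on $x$, until $S$ changes the tree, $x$ is in the tree and has the children in the linked snapshot. The node $\tp(S)$ is in the tree throughout $I(S)$.
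\item\label{ten:top} Suppose $t$ is in the tenure of $S$ on $x$, and $x$ is in the tree at time $t$. Then $t\in I(S)$, and $x$ is at most 4 levels below $\tp(S)$ at time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $S$ freezes $x$ before $S'$ does. By Observation~\ref{obs:L}.\ref{L:freeze}, the $\mathrm{LLX}(x)$ linked to $S'$ is linearized after $S$ freezes $x$. By Observation~\ref{obs:L}.\ref{L:llx}, $S$ has finished by then. This proves the first part.

At the start of the tenure, $x$ is in the tree and the snapshot is accurate. An SCX can remove $x$ or change its pointers only during its own tenure on $x$, and it does not remove its top. So the second part follows from the first.

The third part is trivial if $x=\tp(S)$. Otherwise, the transformation of $S$ would remove $x$, so it has not been applied by time $t$. Consider the nodes on the path from $\tp(S)$ to $x$ in the pattern of $S$. By Observation~\ref{obs:I}.\ref{I:order}, $S$ freezes all of them, and its tenures on them contain its tenure on $x$. By the second part, they form a path in the tree at time $t$.
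\end{proof}

\begin{definition}
Let $S$ be an effective SCX that aborts, and let $x$ be the first node of its sequence $V$ that it does not freeze. Let $\cause(S)$ be the first SCX that freezes $x$ after the linearization point of the $\mathrm{LLX}(x)$ linked to $S$. Let $t(S)$ be the time just after $\cause(S)$ freezes $x$.
\end{definition}

By Observation~\ref{obs:L}.\ref{L:abort}, $\cause(S)$ exists, and $S$ has not finished at time $t(S)$.

\begin{lemma}\label{lem:cause}
Let $S$ be an effective SCX that aborts, and let $S'=\cause(S)$. Then $S'$ is effective and $t(S)\in I(S)\cap I(S')$. The node $\tp(S')$ is one of the nodes that $S$ would remove, and it is between 1 and 4 levels below $\tp(S)$ at time $t(S)$. Moreover, $\cause$ is injective.
\end{lemma}

\begin{proof}
Let $x$ be as in the definition. Since $S$ is effective, $x\ne\tp(S)$. Let $p$ be the parent of $x$ in the pattern of $S$. By Observation~\ref{obs:I}.\ref{I:order}, $S$ freezes every proper ancestor of $x$ in this pattern, and its tenures on them contain $t(S)$. By Lemma~\ref{lem:tenure}.\ref{ten:static}, at time $t(S)$ the node $p$ is the parent of $x$ in the tree, and $x$ is between 1 and 4 levels below $\tp(S)$.

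Suppose $x\ne\tp(S')$. Then $S'$ has already frozen the parent $p'$ of $x$ in its own pattern. At time $t(S)$, $S'$ has neither finished nor changed the tree. By Lemma~\ref{lem:tenure}.\ref{ten:static}, $p'$ is the parent of $x$ in the tree at that time. Hence $p'=p$, and the tenures of $S$ and $S'$ on $p$ intersect. This contradicts Lemma~\ref{lem:tenure}.\ref{ten:disjoint}. So $x=\tp(S')$, which gives all claims but the last.

Finally, $S'$ determines $S$. The time $t(S)$ is just after $S'$ freezes its top, $p$ is the parent of $\tp(S')$ at that time, and $S$ is the only SCX whose tenure on $p$ contains that time.
\end{proof}

Thus the effective SCXs form disjoint chains $S,\cause(S),\cause(\cause(S)),\dots$, along which the ranks of the tops strictly decrease.

\subsubsection{Blaming an SCX for a Stuck Attempt}

Consider a stuck attempt. By Lemma~\ref{lem:descent}, each node of its window is on the search path for $k$ at some time before its try, and again during the next descent. So, throughout the try, the window is a part of the search path for $k$.

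A stuck attempt is \emph{disturbed} if, during its try, there is a transformation whose top is at most 5 levels below its base. Otherwise, it is \emph{blocked}.

\begin{lemma}\label{lem:disturbed}
The phase has $O(M)$ disturbed attempts.
\end{lemma}

\begin{proof}
The tries of $\op$ are disjoint in time. The try of each disturbed attempt contains a transformation whose top is in $\Sigma^{(5)}$. Apply \eqref{eq:ball} and Lemmas~\ref{lem:local} and~\ref{lem:path}.
\end{proof}

\begin{lemma}\label{lem:blame}
For each blocked attempt, there is an effective SCX $S$ such that
\begin{enumerate}
\item $S$ freezes a node or finishes during the try of the attempt, and
\item at some time in $I(S)$ during this try, $\tp(S)$ is at most 4 levels above or at most 5 levels below the base.
\end{enumerate}
\end{lemma}

\begin{proof}
The nodes at most 5 levels below the base stay in the tree and keep their children during the try. So Observation~\ref{obs:I}.\ref{I:fail} applies. The try fails, since otherwise its own transformation would disturb it. Hence one of its LLXs returns no snapshot, or its SCX aborts.

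By Observations~\ref{obs:L}.\ref{L:fail} and~\ref{obs:L}.\ref{L:abort}, there are a node $x$ at most 5 levels below the base and an SCX $S$ such that, during the try, $S$ freezes $x$ or finishes after having frozen $x$. Let $t$ be the time just after the freezing step or just before the finishing step, respectively. Then $t$ is in the tenure of $S$ on $x$. By Lemma~\ref{lem:tenure}.\ref{ten:top}, $t\in I(S)$ and $\tp(S)$ is an ancestor of $x$ at distance at most 4. The base is an ancestor of $x$ at distance at most 5, and the second claim follows.
\end{proof}

For each blocked attempt, choose one such $S$, and say that the attempt \emph{blames} $S$. An SCX freezes at most 6 nodes and finishes at most once. So it is blamed by at most 7 attempts of the phase. It remains to count the blamed SCXs.

\subsubsection{The Anchor}

We now label the nodes by their position relative to $\op$. The labels will show that a chain passes $\op$ quickly, unless the label of one of its tops changes.

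\begin{definition}
The \emph{anchor} is a node defined at each time in $E$. Initially, it is $\entry$. When a transformation removes the anchor, the top of that transformation becomes the anchor. Just before the try of each stuck attempt of the phase, the anchor \emph{jumps} to the base of that attempt. We treat a jump as a separate step that changes nothing else.

The \emph{label} of a node $y$ in the tree at time $t$ is
\[
\lambda_t(y)=
\begin{cases}
-\min(d,5) & \text{if $y$ is an ancestor of the anchor at distance $d\ge0$,}\\
d & \text{if $y$ is a descendant of the anchor at distance $d\le5$,}\\
6 & \text{otherwise.}
\end{cases}
\]
A \emph{relabelling} is a pair consisting of a step during $E$ and a node that is in the tree before and after the step, with different labels.
\end{definition}

The anchor is always on the search path for $k$. It equals the base throughout the try of a stuck attempt. So, by Lemma~\ref{lem:blame}, every blamed SCX $S$ satisfies
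\begin{equation}\label{eq:blamed}
-4\le\lambda_t(\tp(S))\le5\quad\text{for some }t\in I(S)\cap E.
\end{equation}
If $y'$ is a proper descendant of $y$ at time $t$, then the definition gives
\begin{equation}\label{eq:mono}
\lambda_t(y)\ge-4\quad\Longrightarrow\quad\lambda_t(y')\ge\min(6,\lambda_t(y)+1).
\end{equation}

The \emph{length} of a jump is the distance between the old and new anchors.

\begin{lemma}\label{lem:jumps}
The total length of all jumps is $O(M)$.
\end{lemma}

\begin{proof}
First note that
\begin{equation}\label{eq:anc}
\text{a transformation does not change whether a surviving node is an ancestor of the anchor.}
\end{equation}
If the anchor survives, this is Lemma~\ref{lem:order}.\ref{order:anc}. If it is removed, then its surviving ancestors are exactly the ancestors of the top.

If a stuck attempt is a repeat, then the previous attempt moved the anchor to the same base, which has stayed in the tree since. So only fresh attempts make jumps of positive length. By Lemma~\ref{lem:fresh}, there are $O(M)$ such jumps.

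Consider a downward jump of length $d>0$ to a base $b$, ending at time $t_2$. Let the previous jump, of any length, be to $a$ and end at time $t_1$. If there is none, let $a=\entry$ and let $t_1$ be the start of the phase. The jump makes $d$ nodes into ancestors of the anchor. Let $y$ be one of them. We claim that $y$ is added to the tree or pushed by $\op$ during $[t_1,t_2]$.

Suppose $y$ is in the tree at time $t_1$, and hence throughout $[t_1,t_2]$. By \eqref{eq:anc}, $y$ is not an ancestor of $a$ at time $t_1$. Let $D$ be the set of nodes that are descendants of $y$ at some time in $[t_1,t_2]$. By Lemma~\ref{lem:order}.\ref{order:anc}, a node of $D$ is a descendant of $y$ whenever it is in the tree during this interval. Clearly $\entry\notin D$.

No node $x$ on the stack at time $t_1$ belongs to $D$. This is clear if $x$ has been removed by then. Otherwise, $x$ and $a$ are both on the search path, and the rank of $x$ is at least that of $a$. So $x$ is an ancestor of $a$, and it cannot be a descendant of $y$.

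At time $t_2$, the node $b\in D$ is on the stack. Let $x$ be the first node of $D$ pushed after $t_1$. A descent starts at $\entry$ or at a node taken from the stack, so $x$ is not the first node of its descent. Hence it was reached from a node $x'\notin D$ that was pushed just before it. By Lemma~\ref{lem:descent}, $x'$ is the parent of $x$ in the tree at some time in $[t_1,t_2]$. At that time, $x$ is a descendant of $y$ and its parent is not. So $x=y$, which proves the claim.

Among the attempts that begin during $[t_1,t_2]$, only the first can be a repeat, since the attempt before a repeat makes a jump. So $d$ is at most 3, plus the number of pushes by fresh attempts during $[t_1,t_2]$, plus the number of nodes of $\Pi$ added during $[t_1,t_2]$. The intervals of different jumps share no steps. By Lemmas~\ref{lem:path} and~\ref{lem:fresh}, the downward jumps have total length $O(M)$.

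A transformation changes the depth of the anchor by at most 5, and only if its top is in $\Sigma$. By Lemma~\ref{lem:local}, these changes total $O(M)$. The depth starts at 0 and is never negative. So the upward jumps also have total length $O(M)$.
\end{proof}

\begin{lemma}\label{lem:relabel}
There are $O(M)$ relabellings.
\end{lemma}

\begin{proof}
At any time, at most $4+63=67$ nodes have labels between $-4$ and $5$. So at most 134 relabellings at one step have an old or new label in this range. Any other relabelling is between $-5$ and $6$, and so it changes whether the node is an ancestor of the anchor.

Hence a jump of length $d\ge1$ causes at most $d+134$ relabellings, and a jump of length 0 causes none. By \eqref{eq:anc}, a transformation causes at most 134. It causes none unless its top is an ancestor of the anchor or at most 5 levels below it, in which case its top is in $\Sigma^{(5)}$. The result follows from \eqref{eq:ball} and Lemmas~\ref{lem:local}, \ref{lem:path}, and~\ref{lem:jumps}.
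\end{proof}

\subsubsection{The Core}

A chain that starts near $\op$ can lead away from the search path. Except near the leaves, it can do so only where there are violations. We next define a small set of sites that follows these violations.

\begin{definition}
Let $Y=X\cup\Sigma^{(5)}$. The \emph{core} is a growing set of sites, initially $Y$. At each time in $E$, in order, apply the following rule until it no longer applies.
\begin{quote}
If the tree has a downward path with at most 7 edges from a site in the core to a site with a violation, and some site on this path is not in the core, then add all sites on the path to the core.
\end{quote}
Let $K_t$ be the core after time $t$ has been processed, and let $K$ be the final core.
\end{definition}

\begin{lemma}\label{lem:core}
$|K|=O(M)$.
\end{lemma}

\begin{proof}
By \eqref{eq:sigma}, \eqref{eq:ball}, and Lemma~\ref{lem:path}, $|Y|=O(M)$. After a site is added by the rule, its parent is in the core. The site is not in $X$, so its parent never changes. Therefore, at all times,
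\begin{equation}\label{eq:closed}
\text{a site in the core whose parent is not in the core belongs to $Y$.}
\end{equation}

Call an application of the rule a \emph{capture} if the lower end of the path was not in the core. In any other application, the path contains a site in the core whose parent is not in the core. By \eqref{eq:closed}, the whole path is in $Y^{(7)}$. A capture adds at most 7 sites. By \eqref{eq:ball}, it remains to show that there are $O(M)$ captures.

Let $\Phi$ be the number of violations at sites outside the current core. Initially, $\Phi\le v$. No application of the rule increases $\Phi$, and each capture decreases it. A major transformation does not change $\Phi$, because $X\subseteq Y$.

A neutral transformation moves one violation from a site $z$ to the pivot, which is one or two levels above $z$. It increases $\Phi$ by at most 1, and only if $z$ is in the core and the pivot is not. In that case, $z$ or its parent is in $Y$ by \eqref{eq:closed}. So the top of the transformation is in $Y^{(3)}$. By \eqref{eq:ball} and Lemma~\ref{lem:local}, this happens $O(M)$ times. Since $\Phi\ge0$, there are at most $v+O(M)$ captures.
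\end{proof}

A site in the tree, or its current node, is \emph{covered} at time $t$ if it is at most 4 levels below a site in $K_t$. A covered site stays covered for as long as it is in the tree. To see this, follow the path from the site up to its nearest ancestor in $K_t$. The sites before that ancestor are outside $X$, so their parents never change.

\subsubsection{Counting the Blamed SCXs}

We now cut the chains at events that we have already counted.

\begin{definition}
Let $S$ be an effective SCX such that $I(S)$ intersects $E$. It is \emph{terminal} if one of the following holds.
\begin{enumerate}
\item[T1.] $I(S)$ contains the first or last time of $E$.
\item[T2.] During $I(S)\cap E$, there is a transformation whose top is at most 4 levels below $\tp(S)$.
\item[T3.] During $I(S)\cap E$, $\tp(S)$ changes from not covered to covered.
\item[T4.] During $I(S)\cap E$, the label of $\tp(S)$ changes.
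\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:terminal}
For every set $W$ of sites, there are $O(|W|+M)$ terminal SCXs whose top is in $W$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tenure}, $\tp(S)$ is in the tree throughout $I(S)$, and SCXs whose tops are in the same site have disjoint intervals $I(S)$. So at most $2|W|$ of the SCXs satisfy T1. A site becomes covered at most once, so at most $|W|$ satisfy T3. Each relabelling makes at most one SCX satisfy T4, so $O(M)$ do, by Lemma~\ref{lem:relabel}.

A transformation makes at most 5 SCXs satisfy T2, one for its top and one for each of the next four ancestors. If one of these has its top in $W$, then the top of the transformation is in $W^{(4)}$. By \eqref{eq:ball} and Lemma~\ref{lem:local}, there are $O(|W|+M)$ such transformations.
\end{proof}

Suppose $S$ is effective, $I(S)$ intersects $E$, and $S$ is not terminal. Since T1 fails, $I(S)\subseteq E$ and $S$ finishes. Since T2 fails, $S$ does not change the tree, so it aborts. By Lemma~\ref{lem:cause}, $\cause(S)$ is effective and $I(\cause(S))$ intersects $E$.

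Starting from a blamed SCX $S_0$, we can therefore set $S_{i+1}=\cause(S_i)$ for as long as $S_i$ is not terminal. The ranks of the tops decrease and $\alpha$ is finite, so we reach a terminal SCX $S_r$, where $r\ge0$. We call $S_r$ the \emph{source} of $S_0$.

\begin{lemma}\label{lem:source}
The top of the source of a blamed SCX is in $K^{(12)}$.
\end{lemma}

\begin{proof}
Let $S_0,\dots,S_r$ be as above, and let $u_i=\tp(S_i)$. Say that $S_i$ is covered if $u_i$ is covered at some time in $I(S_i)\cap E$. By Lemma~\ref{lem:blame}, $u_0$ is in $\Sigma^{(5)}\subseteq Y$, so $S_0$ is covered. Let $j$ be the largest index such that $S_j$ is covered. Then $u_j$ is in $K^{(4)}$. By Lemma~\ref{lem:cause}, consecutive tops are within distance 4 in $\Gamma$. So it suffices to show that $r\le j+2$.

Assume $j<r$, and let $t=t(S_j)$. Since T3 fails for $S_j$, the node $u_j$ is covered throughout $I(S_j)$, and in particular at time $t$. Suppose there is a violation at most 3 levels below $u_j$ at time $t$. Then $u_j$ is on a downward path with at most 7 edges from a site in $K_t$ to this violation. So $u_j$ is in $K_t$. By Lemma~\ref{lem:cause}, $u_{j+1}$ is then covered at time $t\in I(S_{j+1})$, contrary to the choice of $j$. Hence there is no violation at most 3 levels below $u_j$ at time $t$.

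Since T2 fails for $S_j$, the nodes at most 4 levels below $u_j$ keep their children throughout $I(S_j)$. This interval starts at the first LLX linked to $S_j$ and contains the others. So the pattern displayed by their snapshots is present in the tree at time $t$. By Observation~\ref{obs:T}.\ref{T:rebal}, $S_j$ is not for a rebalancing transformation. It is not for an \textsc{Insert} either, because it would remove the internal node $u_{j+1}$. So it is for a \textsc{Delete}, which would remove a child $p$ of $u_j$, a leaf $l$ below $p$, and the sibling $s$ of $l$.

We claim that the subtree of $p$ has height at most 2 at time $t$. If $p$ is a sentinel, then both of its children are leaves. Otherwise, $l$ has weight 1 because it has no violation. So every path from $s$ to a leaf has total weight 1. Since leaves are not red, $s$ is a leaf if it is not red. If $s$ is red, then its children are not red, because they have no violations, and so they are leaves. This proves the claim.

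Thus the subtree of $u_{j+1}$ has height at most 2 at time $t\in I(S_{j+1})$. If $S_{j+1}$ is not terminal, then T2 fails for it, so this subtree does not change during $I(S_{j+1})$. By Lemma~\ref{lem:cause}, the subtree of $u_{j+2}$ then has height at most 1 at some time in $I(S_{j+2})$. If $S_{j+2}$ were not terminal either, the same argument would make $u_{j+3}$ a leaf. A top is never a leaf, so $r\le j+2$.
\end{proof}

\begin{lemma}\label{lem:eleven}
A terminal SCX is the source of at most 11 blamed SCXs.
\end{lemma}

\begin{proof}
Among the blamed SCXs with a given source, choose $S_0$ so that the sequence $S_0,\dots,S_r$ leading to that source is as long as possible. Since $\cause$ is injective, all the others occur in this sequence. We may assume $r\ge1$.

For $i<r$, T1 and T4 fail for $S_i$. So $\tp(S_i)$ has a single label $\ell_i$ throughout $I(S_i)$. By \eqref{eq:blamed}, $\ell_0\ge-4$. At time $t(S_i)\in I(S_i)\cap I(S_{i+1})$, the node $\tp(S_{i+1})$ is a proper descendant of $\tp(S_i)$. By \eqref{eq:mono} and induction, $\ell_i\ge\min(6,i-4)$ for all $i<r$. Hence $\ell_i=6$ for $10\le i<r$, and by \eqref{eq:blamed} these $S_i$ are not blamed. Only the first ten SCXs of the sequence and $S_r$ remain.
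\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We have already handled \textsc{Find}. Consider one phase of an update. By \eqref{eq:ball} and Lemma~\ref{lem:core}, $|K^{(12)}|=O(M)$. By Lemmas~\ref{lem:terminal} and~\ref{lem:source}, the blamed SCXs have $O(M)$ different sources. By Lemma~\ref{lem:eleven}, there are $O(M)$ blamed SCXs. Each is blamed at most 7 times, so there are $O(M)$ blocked attempts.

Together with Lemma~\ref{lem:disturbed}, this gives $O(M)$ stuck attempts, and hence $O(M)$ repeats. Each repeat takes $O(1)$ steps. By Lemma~\ref{lem:fresh}, the fresh attempts take $O(M)$ steps. An update has at most two phases, so $\steps(\op)=O(M)$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

A starvation schedule of the kind described in \cite[Section~5]{Ko18} shows that no better analysis of this implementation is possible in terms of these parameters.

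\begin{theorem}\label{thm:lower}
For all $n\ge2$, $c\ge2$, and $r\ge1$, the chromatic tree with backtracking has an execution on integer keys, with contention at most $c$ and at most $n+1$ keys at any time, such that
\begin{enumerate}
\item some operation $\op$ has $n_0(\op)=n$, $\upd(\op)=2r$, and $\steps(\op)=\Omega(r+\log n)$, and
\item if $r\ge n+c$, then the average number of steps per operation is $\Omega(c+\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A process $P$ inserts $2,4,\dots,2n$, running alone. Let $2j$ be the key of a deepest non-sentinel leaf, and let $k=2j+1$. All keys in the tree are even or $\infty$. So the search for $k$ ends at this leaf, whose depth is at least $\log_2 n$. Each of $c-1$ other processes is given the operation $\textsc{Insert}(k)$. Repeat the following $r$ times.
\begin{enumerate}
\item[(i)] Each of the $c-1$ processes runs until it visits the current leaf on the search path for $k$.
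\item[(ii)] Running alone, $P$ performs $\textsc{Insert}(k)$, then $\textsc{Delete}(k)$, and then a \textsc{Find} for the key of a deepest non-sentinel leaf.
\end{enumerate}
The operations of $P$ terminate by Theorem~\ref{thm:worst}. Its insertion removes the leaf at which the other processes are waiting. When one of them resumes, it cannot obtain a snapshot of this leaf, so its try fails without invoking an SCX. Its next descent reaches the new leaf, whose key is not $k$. Thus the schedule can be continued, and none of the $c-1$ insertions succeeds.

Each of these insertions takes at least $\log_2 n$ steps in the first iteration and at least one step in every iteration. This proves the first claim. The execution has $n+c-1+3r$ operations and at least $r(c-1+\log_2 n)$ steps. This proves the second.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the non-blocking chromatic tree with backtracking, an operation costs a logarithmic number of steps plus a constant for each successful update that overlaps it. This gives the amortized bound $O(\dot c(\op)+\log n(\op))$ that Ko asked for, even with contention and size measured only at invocation.

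Theorem~\ref{thm:lower} concerns this implementation only, and does not limit other concurrent search trees. It would be interesting to know which other trees built from LLX and SCX satisfy the same worst-case bound. Our proof relies on two features of chromatic trees: transformations that make no progress keep the shape of the tree and move violations upwards, and they obey the local bound of Lemma~\ref{lem:local}. Relaxed $(a,b)$-trees are a natural next case, since their splits and merges change the shape of the tree and would need a different notion of site.

\end{document}
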